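\RequirePackage{amsmath}
\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\DeclareMathOperator{\aff}{aff}

\begin{document}
\title{Integer Programs of Sublogarithmic\\ $\{0,1/2\}$-Rank in Subexponential Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Let $P=\{x\in\mathbb{R}^n\colon Ax\le b\}$ be a polytope with integer data, and let $P^{(t)}$ be the result of $t$ rounds of $\{0,1/2\}$-cuts. Optimizing over $P^{(t)}$ is NP-hard already for $t=1$. We show that a bound on the integer optimum that is at least as strong as the one given by $P^{(t)}$ can nevertheless be computed deterministically in time $2^{o(n)}$ whenever $t=o(\log n)$. For this we assume that the number of rows, the entries of $A$ and $b$, and the coordinates in $P$ are bounded by $2^{n^{1-\varepsilon}}$ for a fixed $\varepsilon>0$. In particular, such an integer program can be solved in subexponential time if $o(\log n)$ rounds yield its integer hull. For fixed $t$ and polynomially bounded data, the running time is $2^{O(n^{t/(t+1)}\log^2 n)}$. The algorithm extends to Gomory-Chv\'atal cuts with denominator at most $k$, and it remains subexponential as long as $k^t=n^{o(1)}$.

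If Learning with Errors with a polynomial modulus requires exponential time, then the range of $t$ is best possible: $o(\log n)$ cannot be replaced by $O(\log n)$.

\keywords{Integer Programming \and Gomory-Chv\'atal Cuts \and \{0,1/2\}-Cuts \and Rank \and Subexponential Algorithms}
\end{abstract}

\section{Introduction}

Consider a polytope $P=\{x\in\mathbb{R}^n\colon Ax\le b\}$, where $A\in\mathbb{Z}^{m\times n}$, $b\in\mathbb{Z}^m$, and $n\ge2$, and write $P_I$ for the convex hull of its integer points. Every $\lambda\ge0$ with $\lambda^TA\in\mathbb{Z}^n$ gives a Gomory-Chv\'atal cut
\begin{equation}\label{eq:cut}
\lambda^TAx\le\lfloor\lambda^Tb\rfloor .
\end{equation}
It is a \emph{mod-$q$ cut} if $\lambda\in\{0,\frac1q,\dots,\frac{q-1}q\}^m$ \cite{CFL}. For $q=2$ these are the $\{0,\frac12\}$-cuts of Caprara and Fischetti \cite{CF}.

Fix $k\ge2$. A \emph{round} appends to the current system all of its mod-$q$ cuts with $q\le k$. No row is rescaled or discarded, even if it is redundant. We denote by $P^{(t)}_k$ the polytope obtained after $t$ rounds. Thus
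\[
P_I\subseteq\dots\subseteq P^{(2)}_k\subseteq P^{(1)}_k\subseteq P,
\]
and $P^{(1)}_2$ is the $\{0,\frac12\}$-closure $P_{\frac12}$. The least $t$ with $P^{(t)}_2=P_I$ is the \emph{$\{0,\frac12\}$-rank} of the system. It is at most one for the matching problem \cite{Edmonds}, and it is finite if the system includes bounds on all variables \cite{GVW}.

Does small rank make an integer program easier to solve? Chv\'atal \cite{Chvatal} observed that a fixed number of rounds of Gomory-Chv\'atal cuts gives a good characterization, and he asked whether it also gives a polynomial-time algorithm. Cornu\'ejols, Lee, and Li \cite{CLL} studied the case of Chv\'atal rank one. They found several tractable classes and analyzed a Lenstra-type algorithm, whose running time is not subexponential. Del Pia \cite{DelPia} recently proved that this case is as hard as lattice problems, even for 0/1 programs. The known bounds for general integer programming, such as those in \cite{Kannan,RR}, are at least exponential in $n$.

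The obvious approach is to optimize over the closure, but separation over $P_{\frac12}$ is $\mathcal{NP}$-hard \cite{CF}, and so is recognizing whether $P_{\frac12}=P_I$ \cite{BruggerSchulz}. Separation is polynomial if $A$ has at most two odd entries in each row or in each column \cite{CF}. Brandl and Schulz \cite{BS} gave simple primal separation procedures for these two cases, and an approximation scheme for $P_{\frac12}$ when $b>0$. Neither the parity conditions nor the condition $b>0$ need survive a round of cuts, so these results do not iterate.

Another line of work replaces the closure by a different relaxation of $P_I$. For set covering and packing problems, this matches the bound of any fixed number of rounds up to a factor $1+\varepsilon$ \cite{BZ,FHW,Mastrolilli}; see also \cite{EFRW}. We take the same point of view, but we allow no loss in the bound and no sign conditions on the data. This leads to two problems.

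\medskip
\noindent\textbf{The relaxed separation problem.} Given $x^*\in\mathbb{Q}^n$, find an inequality that is valid for $P_I$ and violated by $x^*$, or correctly assert that $x^*\in P^{(t)}_k$.

\medskip
\noindent\textbf{The relaxed optimization problem.} Given $c\in\mathbb{Z}^n$, find $x^*\in P^{(t)}_k$ with $c^Tx^*\ge c^Tx$ for all $x\in P_I$, or correctly assert that $P_I=\emptyset$.
\medskip

In the second problem, $c^Tx^*$ is an upper bound on the integer optimum that is at least as strong as the maximum over $P^{(t)}_k$.

Throughout, $M$ is a given integer such that $m,n\le M$, all entries of $A$ and $b$ lie in $[-M,M]$, and $P\subseteq[-M,M]^n$. Logarithms are binary. Running times omit a factor polynomial in the encoding length of the input $x^*$ or $c$. Our main result holds for every number of rounds. It has a parameter $\rho$ that we are free to choose.

\begin{theorem}\label{thm:main}
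For all integers $k,\rho\ge2$ and $t\ge1$, the relaxed separation and optimization problems for $P^{(t)}_k$ can be solved deterministically in time $2^{O(\tau)}$, where
\[
\tau=\frac{n\log\rho}{\rho}+t\,(k\rho+k)^t\log n\log M
\]
and the hidden constant is absolute. If $P^{(t)}_k=P_I$, then the integer program $\max\{c^Tx\colon x\in P\cap\mathbb{Z}^n\}$ can be solved within the same time.
\end{theorem}

\begin{corollary}\label{cor:main}
The problems in Theorem~\ref{thm:main} can be solved
\begin{enumerate}
\item[(i)] in time $2^{o(n)}$ if $k^t=n^{o(1)}$ and $\log M\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$;
\item[(ii)] in time $2^{O((kn)^{t/(t+1)}\log^2n)}$ if $t$ is fixed and $M=n^{O(1)}$.
\end{enumerate}
\end{corollary}

For $k=2$, part (i) covers every $\{0,\frac12\}$-rank of order $o(\log n)$. Our second result indicates that one cannot go further.

\begin{theorem}\label{thm:lwe}
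Let $n=2d$, $t=\lceil\log(18n^8)\rceil$, and $q=2^t$. Choose the matrix $C\in\{0,\dots,q-1\}^{d\times d}$ uniformly at random. With probability at least $1-2^{-d}$, for every $y\in\{0,\dots,q-1\}^d$ the system
\begin{equation}\label{eq:lwe}
-d\le u_i\le d,\qquad -d\le (Cu+qw-y)_i\le d\qquad(i=1,\dots,d)
\end{equation}
in the $n$ variables $(u,w)$ has at most one integer solution and satisfies $P^{(t)}_2=P_I$.
\end{theorem}

Solving \eqref{eq:lwe} means recovering a small vector $u$ from $y\equiv Cu+e\pmod q$, where $e$ is a small random error. This is the Learning with Errors (LWE) problem \cite{Regev} in its normal form \cite{ACPS}. For a polynomial modulus and Gaussian $u$ and $e$ of width $\Theta(\sqrt d)$, the best known algorithms take time $2^{\Theta(d)}$; see \cite{HKM}. Here $M=n^{O(1)}$. So if LWE with these parameters needs time $2^{\Omega(d)}$, then so do integer programs with polynomially bounded data and $\{0,\frac12\}$-rank $O(\log n)$.

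Our starting point is the slack condition behind the primal procedures in \cite{BS}: if a non-trivial $\{0,\frac12\}$-cut is tight at an integer point of $P$, then all but one of the inequalities in its derivation are tight there. We use a version of this for deep derivations. Either a cut can be expressed through few rows, and we find it by enumeration, or its derivation widens sharply at some level. In the second case, a feasible point that violated the cut would make most inequalities on that level tight. The cut can then be verified on a limited number of affine subspaces of much smaller dimension. These certificates can be averaged, so the ellipsoid method finds one, although we never find the derivation itself.

The split into short and long objects is in the spirit of size-degree trade-offs in proof complexity \cite{CEI}, and guessing a set of tight inequalities recalls information set decoding \cite{Prange}. We use the ellipsoid method in the round-or-cut manner of \cite{CFLP}.

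\section{Relaxed separation in the case of few rounds}

We use the parameters
\[
B=\lceil\log n\rceil,\qquad K=\rho B,\qquad \Lambda=k(\rho+1),\qquad R=B\Lambda^t .
\]
If $R>n$ or $M>2^n$, then $\tau=\Omega(n\log n+\log M)$. In that case we optimize and separate over $P_I$ itself, using Kannan's $n^{O(n)}$ algorithm \cite{Kannan} and the equivalence of optimization and separation \cite{GLS}. So assume that $R\le n$ and $M\le2^n$. In particular, $k\le n$ and $t\le\log n$.

We represent an inequality by its slack, which is an affine function. Let $\mathcal{G}_0$ consist of the \emph{rows} $s_i(x)=b_i-a_i^Tx$. For $j\ge1$, let $\mathcal{G}_j$ be the set of affine functions $g$ with integer coefficients for which there are \emph{premises} $g_1,\dots,g_p\in\mathcal{G}_{j-1}$ with two properties. First,
\begin{equation}\label{eq:rule}
\alpha g+\beta=\mu_1g_1+\dots+\mu_pg_p
\end{equation}
for some $\alpha\in\{1,\dots,k\}$ and reals $0\le\beta\le k$ and $\mu_1,\dots,\mu_p\ge1$ with $\sum_i\mu_i\le k^2n$. Second, $g\ge0$ at every point of $\mathbb{Z}^n$ at which $g_1,\dots,g_p\ge0$. Put
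\[
Q_j=\{x\in\mathbb{R}^n\colon g(x)\ge0\text{ for all }g\in\mathcal{G}_j\}.
\]
Then $\mathcal{G}_{j-1}\subseteq\mathcal{G}_j$ and $P_I\subseteq Q_j\subseteq Q_{j-1}\subseteq P$. By induction, the coefficient vector of $g\in\mathcal{G}_j$, including the constant term, has $\ell_1$-norm at most $M^{4j+3}$. Hence
\begin{equation}\label{eq:size}
|g(x)|\le M^{4j+4}\qquad\text{for }g\in\mathcal{G}_j,\ x\in P.
\end{equation}
The \emph{level} of $g$ is the least $j$ with $g\in\mathcal{G}_j$. For each $g$ of positive level we fix one relation \eqref{eq:rule} with premises of smaller level. A row is its own only premise.

The following lemma allows us to work with $Q_t$ in place of $P^{(t)}_k$.

\begin{lemma}\label{lem:Q}
$Q_t\subseteq P^{(t)}_k$.
\end{lemma}

\begin{proof}
We use a bound of van Emde Boas and Kruyswijk, see \cite[Theorem~1.1]{AGP}: in a finite abelian group $G$ of exponent $q$, every sequence of at least $q(1+\ln(|G|/q))$ elements has a non-empty subsequence with sum zero. So for $q\le k$, a sequence in $(\mathbb{Z}/q\mathbb{Z})^n$ with sum zero can be split into parts with sum zero and length at most $k^2n$.

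We claim that the slack of every inequality present after $j$ rounds is a sum of members of $\mathcal{G}_j$ and a non-negative integer. This is clear for $j=0$. A mod-$q$ cut in round $j$ has slack $(f-r)/q$. Here $f$ is a non-negative integer combination of earlier slacks, its linear part is divisible by $q$, and $r=f(0)\bmod q$. By induction, $f$ is a sum of members of $\mathcal{G}_{j-1}$ and a non-negative integer. Split these members into parts as above, according to their linear parts modulo $q$. The sum of part $i$ is $qh_i+r_i$, where $h_i$ has integer coefficients and $0\le r_i<q$. We have $h_i>-1$ wherever the members of the part are non-negative, so $h_i\in\mathcal{G}_j$. Thus $f=q\sum_ih_i+r'$ for an integer $r'\ge0$, and $(f-r)/q=\sum_ih_i+\lfloor r'/q\rfloor$. \qed
\end{proof}

We will nest the ellipsoid method to a large depth. It is therefore important that encoding lengths do not grow from one level to the next.

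\begin{lemma}\label{lem:ellipsoid}
Let $Y\subseteq\mathbb{Q}^d$ be an unknown set of points of encoding length at most $\varphi$. Suppose that a test, given $y\in\mathbb{Q}^d$, either accepts $y$ or returns a rational vector $w$ with $w^Ty'>w^Ty$ for all $y'\in Y$. Then we can find an accepted point or correctly conclude that $Y=\emptyset$. The number of tests and the encoding lengths of the tested points are bounded by a polynomial in $d$ and $\varphi$ alone. The remaining work is polynomial in $d$, $\varphi$, and the encoding lengths of the returned vectors.
\end{lemma}

\begin{proof}
If $w=0$ is returned, then $Y=\emptyset$. Otherwise we shorten $w$. Given $w$ and $N$, the algorithm of Frank and Tardos \cite{FT} finds in polynomial time an integer vector $\bar w$, of encoding length polynomial in $d$ and $\log N$, such that $w^Tv$ and $\bar w^Tv$ have the same sign for all integer vectors $v$ with $\|v\|_1<N$. Choose $N$ so that this covers every difference $y'-y$ after clearing denominators. Then $\bar w$ still separates $y$ from $Y$, and its encoding length is polynomial in $\varphi$ and that of $y$.

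Until a point is accepted, the test therefore acts as a strong separation oracle for $\operatorname{conv}(Y)$, whose facet complexity is polynomial in $d$ and $\varphi$. By \cite[Theorem~6.4.1]{GLS}, we can find a point of such a polyhedron, or conclude that it is empty, in oracle-polynomial time. A point of $\operatorname{conv}(Y)$ must be accepted when it is tested. \qed
\end{proof}

A \emph{flat} is a non-empty set $F$ of all integer solutions of a system of rational linear equations. Its dimension is that of $\aff F$, which is the set of real solutions. One can decide in polynomial time whether such a system has an integer solution and, if so, compute a solution and a basis of the lattice $F-F$ \cite{Schrijver}. Affine functions are \emph{independent on $F$} if their linear parts are linearly independent on the span of $F-F$. We write $Q_j(F)=Q_j\cap\aff F$.

The algorithm consists of two procedures that call each other. In both, $F$ is a flat and $0\le j\le t$.

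\medskip
\noindent\textbf{Sep$(F,j,x)$.} Given $x\in\mathbb{Q}^n$, return an affine function $z$ with $z(x)<0$ and $z\ge0$ on $P\cap F$, or correctly assert that $x\in Q_j(F)$.

\medskip
\noindent\textbf{Find$(F,j,S)$.} Given a set $S=\{z<0\}$ or $S=\{z\le0\}$ with $z$ affine and rational, return a point of $Q_j(F)\cap S$, or correctly assert that $P\cap F\cap S=\emptyset$.
\medskip

Find reduces to Sep by Lemma~\ref{lem:ellipsoid} with $Y=P\cap F\cap S$. A point $x\notin S$ is separated from $Y$ by the function that defines $S$. For $x\in S$ we call Sep$(F,j,x)$, which either separates $x$ from $Y$ or allows us to accept $x$. The points of $Y$ are integer points of $[-M,M]^n$. Hence Find makes $n^{O(1)}$ calls to Sep, at points of encoding length $n^{O(1)}$, whatever $S$ is.

It remains to describe Sep. It begins by checking whether $x\in P\cap\aff F$. If not, a violated row or equation gives $z$. This settles the case $j=0$, so let $j\ge1$ and $x\in P\cap\aff F$.

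For a set $W$ of rows, let $s_W\colon\mathbb{R}^n\to\mathbb{R}^W$ be the vector of their slacks. We call $g\in\mathcal{G}_j$ \emph{short} if there is one set $W$ of at most $R$ rows such that every premise of $g$ agrees on $\aff F$ with an affine function of $s_W$. We may take $W$ to be independent on $F$. Otherwise $g$ is \emph{long}. These notions depend on $F$. Rows are always short.

\subsection{Short cuts}

A short cut may have a very large derivation, so we cannot list the short cuts by listing derivations. Instead, we determine which values $s_W$ can take after $j-1$ rounds, and we list the functions that are non-negative on those values.

Consider each set $W$ of at most $R$ rows that is independent on $F$, including $W=\emptyset$. For each $v\in\{0,\dots,M^4\}^W$ such that $F_v=\{y\in F\colon s_W(y)=v\}$ is non-empty, call Find$(F_v,j-1,\mathbb{R}^n)$. Let $\Pi_W$ be the set of those $v$ for which a point is returned. By \eqref{eq:size},
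\begin{equation}\label{eq:Pi}
s_W(P\cap F)\subseteq\Pi_W .
\end{equation}

If some $\Pi_W$ is empty, then $P\cap F=\emptyset$, and we return $z=-1$. Suppose that some $\Pi_W$ lies in a hyperplane $\{v\colon u^Tv=u_0\}$. Then $P\cap F$ is contained in $F'=\{y\in F\colon u^Ts_W(y)=u_0\}$. If $F'$ is empty, we again return $z=-1$. Otherwise $F'$ is a flat of smaller dimension, and we start over with $F'$ in place of $F$. A correct answer for $F'$ is also correct for $F$. This happens at most $n$ times.

We may thus assume that every $\Pi_W$ affinely spans $\mathbb{R}^W$. Let $\mathcal{V}$ be the set of all functions $\phi\circ s_W$ that are integer-valued on $F$, where $W$ is as above and $\phi$ is an affine function that maps $\Pi_W$ into $\{0,\dots,M^{4t+4}\}$. Such a $\phi$ is determined by its values at $|W|+1$ affinely independent points of $\Pi_W$. So $\mathcal{V}$ can be listed in time $M^{O(tR)}$, and its members have encoding length $n^{O(1)}$.

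\begin{lemma}\label{lem:short}
Every member of $\mathcal{V}$ takes non-negative integer values on $P\cap F$. Every short $g\in\mathcal{G}_j$ agrees on $\aff F$ with a member of $\mathcal{V}$.
\end{lemma}

\begin{proof}
The first statement follows from \eqref{eq:Pi}. Let $g$ be short, with an independent set $W$ as in the definition. By \eqref{eq:rule}, $g=\phi\circ s_W$ on $\aff F$ for an affine function $\phi$. Let $v\in\Pi_W$. There are $y\in F$ and $y'\in Q_{j-1}(F)$ with $s_W(y)=s_W(y')=v$. Every premise $g_i$ of $g$ satisfies $g_i(y)=g_i(y')\ge0$. Since $y$ is an integer point, $\phi(v)=g(y)$ is a non-negative integer. Moreover, $\phi(v)=g(y')\le M^{4t+4}$ by \eqref{eq:size}. \qed
\end{proof}

If $f(x)<0$ for some $f\in\mathcal{V}$, then Sep returns $f$. Otherwise $x$ satisfies all short cuts.

\subsection{Long cuts}

A \emph{block} is a set $I\subseteq\mathcal{V}$ of $K$ functions that are independent on $F$. Identifying affine functions with their coefficient vectors, we define the polytope
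\[
\mathcal{H}=\operatorname{conv}\Big\{\sum_{f\in I}f\colon I\text{ is a block}\Big\}\subseteq\mathbb{R}^{n+1}.
\]
The next lemma is the core of the argument. It says that wherever a long cut is violated, the $K$ slacks in an average block add up to less than $B=K/\rho$.

\begin{lemma}\label{lem:long}
For every long $g\in\mathcal{G}_j$ there are a positive multiple $z_g$ of $g$ and a function $h_g\in\mathcal{H}$, both of encoding length $n^{O(1)}$, such that
\[
h_g\le z_g+B\qquad\text{on }Q_{j-1}(F).
\]
\end{lemma}

\begin{proof}
Among the long functions that can be reached from $g$ by repeatedly passing to a premise, including $g$ itself, let $g'$ have the least level. Then the premises of $g'$, their premises, and so on, are all short. Let $g=g^0,g^1,\dots,g^a=g'$ be a sequence in which each function is a premise of the previous one. Since $g'$ is not a row, $a<j$.

We define sets $\mathcal{B}_l\subseteq\mathcal{G}_{j-l}$ for $l=0,\dots,j$. For $l\le a$, let $\mathcal{B}_l=\{g^l\}$. For $l>a$, take all premises of members of $\mathcal{B}_{l-1}$, and let $\mathcal{B}_l$ be a maximal subset that is independent on $F$. Put
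\[
N_l=|\mathcal{B}_l|,\qquad \sigma_l=\sum_{f\in\mathcal{B}_l}f .
\]
For $l>a$, all premises of members of $\mathcal{B}_{l-1}$ are affine functions of the members of $\mathcal{B}_l$ on $\aff F$. By \eqref{eq:rule}, so are the members of $\mathcal{B}_{l-1}$ themselves. Hence the premises of $g'$ are affine functions of the rows in $\mathcal{B}_j$ on $\aff F$. As $g'$ is long, $N_j>R\ge B\Lambda^j$.

Choose $i\in\{0,\dots,j\}$ that maximizes $N_i/\Lambda^i$. Then $N_i>B\Lambda^i\ge1$, so $i>a$. Consequently, the members of $\mathcal{B}_i$ are short and independent on $F$, and $N_i>B\Lambda\ge K$. The choice of $i$ also gives $N_l\le N_i\Lambda^{l-i}$ for all $l$.

All premises are non-negative on $Q_{j-1}$, and they have multipliers at least $1$ in \eqref{eq:rule}. So on $Q_{j-1}$ we have
\[
\sigma_1\le\alpha g+k\qquad\text{and}\qquad\sigma_{l+1}\le k\sigma_l+kN_l\quad(1\le l<j),
\]
where $\alpha$ is the integer in the relation \eqref{eq:rule} for $g$. Since $N_0=1$ and $\Lambda=k(\rho+1)$, it follows that
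\[
\sigma_i-k^{i-1}\alpha g\le\sum_{l=0}^{i-1}k^{i-l}N_l\le N_i\sum_{r\ge1}(\rho+1)^{-r}=\frac{N_i}{\rho}
\]
on $Q_{j-1}$. Multiplying by $K/N_i$ gives $\frac{K}{N_i}\sigma_i\le z_g+B$ with $z_g=\frac{K}{N_i}k^{i-1}\alpha g$.

By Lemma~\ref{lem:short}, each $f\in\mathcal{B}_i$ agrees on $\aff F$ with some $\tilde f\in\mathcal{V}$. Any $K$ of these functions form a block. The average of the sums of all these blocks is $h_g=\frac{K}{N_i}\sum_{f\in\mathcal{B}_i}\tilde f$. It lies in $\mathcal{H}$ and agrees with $\frac K{N_i}\sigma_i$ on $\aff F$. The bounds on the encoding lengths hold because $N_i\le n$. \qed
\end{proof}

To finish Sep, we apply Lemma~\ref{lem:ellipsoid} to
\[
Y=\{(z_g,h_g)\colon g\in\mathcal{G}_j\text{ is long and }g(x)<0\}\subseteq\mathbb{Q}^{2n+2}.
\]
The encoding lengths of the points in $Y$ are $n^{O(1)}$, whatever $x$ is. A pair $(z,h)$ is tested in four steps. The test stops as soon as the pair is separated from $Y$.

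\begin{enumerate}
\item[(a)] If $z(x)\ge0$, then evaluation at $x$ separates $(z,h)$ from $Y$.
\item[(b)] If $h\notin\mathcal{H}$, separate $h$ from $\mathcal{H}$. Otherwise write $h$ as a convex combination of the sums of at most $n+2$ blocks.
\item[(c)] Call Find$(F,j-1,\{z+B-h<0\})$. If it returns a point $y$, then evaluation at $y$ separates $(z,h)$ from $Y$, by Lemma~\ref{lem:long}.
\item[(d)] For each block $I$ from (b) and each $v\in\mathbb{Z}_+^I$ with $\sum_{f\in I}v_f<B$, let
\[
F_{I,v}=\{y\in F\colon f(y)=v_f\text{ for all }f\in I\}.
\]
If this set is non-empty, call Find$(F_{I,v},j,\{z<0\})$. If a point $y$ is returned, then $y\in Q_j$. So $z(y)<0\le z_g(y)$ for all long $g$, which separates $(z,h)$ from $Y$.
\end{enumerate}
A pair that passes all four steps is accepted.

Step (b) takes time polynomial in $|\mathcal{V}|$ and $n$. Indeed, $\mathcal{H}$ is either empty or a linear image of the base polytope of a linear matroid on $\mathcal{V}$, truncated to rank $K$. The greedy algorithm optimizes over this polytope. So we can separate $h$ or decompose it into sums of blocks \cite[Sections~6.4 and~6.5]{GLS}, and Carath\'eodory's theorem reduces their number to $n+2$.

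\begin{lemma}\label{lem:accept}
If $(z,h)$ is accepted, then $z(x)<0$ and $z\ge0$ on $P\cap F$.
\end{lemma}

\begin{proof}
Step (a) gives $z(x)<0$. Suppose that $z(y)<0$ for some $y\in P\cap F$. By (c), $h(y)\le z(y)+B<B$. Hence one of the blocks $I$ from (b) satisfies $\sum_{f\in I}f(y)<B$. The values $f(y)$ are non-negative integers by Lemma~\ref{lem:short}. So $y$ lies in one of the flats $F_{I,v}$. But in (d) it was asserted that $z\ge0$ on $P\cap F_{I,v}$, a contradiction. \qed
\end{proof}

If a pair $(z,h)$ is accepted, Sep returns $z$. If instead $Y=\emptyset$, then $x$ satisfies all long cuts as well as all short ones, and Sep asserts that $x\in Q_j(F)$.

\subsection{Running time}

There are two kinds of recursive calls. Those of the first kind are very numerous, but they lower the number of rounds. Those of the second kind keep the number of rounds, but they are few and lower the dimension by $K$.

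\begin{proof}[of Theorem~\ref{thm:main}]
Every call to Sep that is made, through Find, by Sep$(F,j,x)$ has either $j-1$ in place of $j$, or the same $j$ and a flat of dimension at most $\dim F-K$. Both procedures are therefore correct, by induction on $j+\dim F$. By Lemma~\ref{lem:Q}, Sep$(\mathbb{Z}^n,t,x^*)$ solves the relaxed separation problem.

We first check the encoding lengths. Every flat that occurs is defined by at most $n$ independent equations. Each of them fixes a row, fixes a member of a set $\mathcal{V}$, or comes from a hyperplane through points of $\{0,\dots,M^4\}^W$. In each case it can be written with encoding length $n^{O(1)}$, and this bound does not depend on the earlier equations. All points and functions that are passed to recursive calls come from Lemma~\ref{lem:ellipsoid}, applied with $\varphi=n^{O(1)}$. So one polynomial in $n$ bounds all these lengths, at every depth of the recursion.

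Apart from recursion, a call to Sep takes time $M^{O(tR)}$. It makes at most $E=M^{O(R)}$ calls of the first kind. Calls of the second kind arise only in step (d), so their number is at most
\[
D=n^{O(1)}\binom{K+B}{B}\le n^{O(1)}\big(e(\rho+1)\big)^B=2^{O(B\log\rho)} .
\]
A chain of nested calls contains at most $t$ calls of the first kind and at most $n/K$ of the second. The total number of calls is thus at most
\[
\sum_{i\le t}\ \sum_{l\le n/K}\binom{i+l}{i}E^iD^l\le(t+1)(n+1)\,(2E)^t\,(2D)^{n/K}.
\]
Since $K=\rho B$, the total time is $M^{O(tR)}\,2^{O(n\log\rho/\rho)}=2^{O(\tau)}$.

For relaxed optimization, we call Find$(\mathbb{Z}^n,t,\{c^Tx\ge\gamma\})$ for integers $\gamma$. If no point is returned for $\gamma=-M\|c\|_1$, then $P_I=\emptyset$. No point can be returned for $\gamma=M\|c\|_1+1$. Bisection therefore yields a $\gamma$ for which a point $x^*$ is returned, while none is returned for $\gamma+1$. Then $x^*\in P^{(t)}_k$, and $c^Tx^*\ge\gamma\ge c^Tx$ for all $x\in P\cap\mathbb{Z}^n$.

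Finally, suppose that $P^{(t)}_k=P_I\ne\emptyset$. Let $N=2M+1$, and replace $c$ by $N^nc+(1,N,\dots,N^{n-1})^T$. The new objective has a unique maximizer over $P_I$, which is an integer point and is optimal for $c$. Since $x^*\in P_I$, it must be this maximizer. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:main}]
For (i), take $\rho=\lfloor n^{\varepsilon/(2t)}/k\rfloor-1$. Since $t\log k=o(\log n)$, we have $\rho\to\infty$, so the first term of $\tau$ is $o(n)$. The second term is at most $t\,n^{1-\varepsilon/2}\log n=o(n)$.

For (ii), suppose first that $k^t>n$. Then $(kn)^{t/(t+1)}>n$, and we can afford to list all integer points of $P$. Otherwise take $\rho=\lceil(n/k^t)^{1/(t+1)}\rceil+1$. Then $n/\rho\le(kn)^{t/(t+1)}$ and $k\rho+k\le4(kn)^{1/(t+1)}$. \qed
\end{proof}

For matrices with small subdeterminants, the result applies to the full Gomory-Chv\'atal closure $P'$.

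\begin{corollary}
Suppose that $M=n^{O(1)}$, that all subdeterminants of $A$ have absolute value at most $\Delta$, and that $P'=P_I$. Then the integer program can be solved in time $2^{O(\sqrt{\Delta n}\log^2n)}$.
\end{corollary}

\begin{proof}
We may assume that $P\ne\emptyset$ and $\Delta\ge2$. The strongest cut \eqref{eq:cut} with a given left-hand side comes from a basic optimal dual solution $\lambda$. By Cramer's rule, $q\lambda$ is integral for some positive integer $q\le\Delta$. This cut follows from $Ax\le b$ and the mod-$q$ cut with multipliers $\lambda-\lfloor\lambda\rfloor$. Hence $P'=P^{(1)}_\Delta$, and Corollary~\ref{cor:main}(ii) applies. \qed
\end{proof}

\section{A Lower Bound for Logarithmically Many Rounds}

We now prove Theorem~\ref{thm:lwe}. The connection between Chv\'atal rank one and lattice problems is known \cite{DelPia}, and decoding LWE with short dual vectors is standard in cryptography \cite{GPV}. The additional point here is that the multipliers have a small power of two as their denominator. Such cuts are obtained after few rounds of $\{0,\frac12\}$-cuts, by repeated halving.

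\begin{lemma}\label{lem:dyadic}
If $2^t\lambda\in\mathbb{Z}^m_+$ and $\lambda^TA\in\mathbb{Z}^n$, then \eqref{eq:cut} is valid for $P^{(t)}_2$.
\end{lemma}

\begin{proof}
We use induction on $t$. The case $t=0$ is trivial. Write $\mu=2^t\lambda=2\nu+\delta$ with $\nu\in\mathbb{Z}_+^m$ and $\delta\in\{0,1\}^m$. Then $\delta^TA$ is even, so the first round appends the cut with multipliers $\delta/2$. Adding $\nu^TAx\le\nu^Tb$ to this cut gives $\frac12\mu^TAx\le\lfloor\frac12\mu^Tb\rfloor$. This is a non-negative integer combination of the new system, and its left-hand side is divisible by $2^{t-1}$. By induction, dividing it by $2^{t-1}$ and rounding down gives an inequality that is valid after $t-1$ further rounds. That inequality is \eqref{eq:cut}. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lwe}]
Let $G$ be the matrix of the map $(u,w)\mapsto(u,Cu+qw)$, and let $\mathcal{L}=G\mathbb{Z}^n$ and $\bar y=(0,y)$. Then $q\mathbb{Z}^n\subseteq\mathcal{L}$, and \eqref{eq:lwe} reads $\|Gx-\bar y\|_\infty\le d$.

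Put $\ell=n^4$. We first bound the probability that $\mathcal{L}$ has a non-zero vector in $[-\ell,\ell]^n$. Such a vector has $u\ne0$, because $q>\ell$. Fix a non-zero integer vector $u\in[-\ell,\ell]^d$, and let $\gamma=\gcd(u_1,\dots,u_d,q)\le\ell$. Modulo $q$, the entries of $Cu$ are independent and uniformly distributed over the multiples of $\gamma$. Each is congruent to a number in $[-\ell,\ell]$ with probability at most $(2\ell+\gamma)/q\le3\ell/q$. By the union bound, the probability in question is at most $(3\ell)^d(3\ell/q)^d\le2^{-d}$.

Assume that there is no such vector. Banaszczyk's transference theorem \cite{Ban} states that $\lambda_1(\mathcal{L})\,\lambda_n(\mathcal{L}^*)\le n$, where $\mathcal{L}^*$ is the dual lattice and $\lambda_i$ denotes the $i$-th Euclidean successive minimum. So $\mathcal{L}^*$ contains $n$ linearly independent vectors of Euclidean norm less than $n^{-3}$, and hence of $\ell_1$-norm less than $n^{-5/2}$. The points of $\mathcal{L}^*$ in the closed parallelepiped spanned by these vectors generate $\mathcal{L}^*$. Each such generator $v$ has $\|v\|_1<n^{-3/2}$.

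For a generator $v$, the vectors $v^TG$ and $qv$ are integral. Use the positive and negative parts of $v$ as multipliers for the upper and lower bounds on $Gx$, and do the same for $-v$. By Lemma~\ref{lem:dyadic}, every $x\in P^{(t)}_2$ satisfies
\[
\big\lceil v^T\bar y-d\|v\|_1\big\rceil\le v^TGx\le\big\lfloor v^T\bar y+d\|v\|_1\big\rfloor .
\]
As $2d\|v\|_1<1$, the number $v^TGx$ is an integer that does not depend on $x$. This holds for all generators of $\mathcal{L}^*$. So $P^{(t)}_2$ contains at most one point $x$, and this point satisfies $Gx\in\mathcal{L}$, that is, $x\in\mathbb{Z}^n$. \qed
\end{proof}

\section{Conclusion}

Under our bound on the data, integer programs of $\{0,\frac12\}$-rank $o(\log n)$ can be solved in subexponential time. If LWE is exponentially hard, those of rank $O(\log n)$ cannot. The hard instances have bounded integer variables, and we have not shown the same threshold for 0/1 programs.

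The proof of Theorem~\ref{thm:main} uses mod-$q$ cuts only through Lemma~\ref{lem:Q}. It therefore applies to $t$ rounds of any cuts that obey the rule defining $\mathcal{G}_j$. One example is the family of Gomory-Chv\'atal cuts with at most $n$ non-zero multipliers, all in $[\frac1k,1)$ but with arbitrary denominators; here $\alpha=k$ in \eqref{eq:rule}. Another is the family of Dantzig cuts \cite{Dantzig}, for which $\alpha=\beta=1$.

We do not know whether the exponent $t/(t+1)$ in Corollary~\ref{cor:main}(ii) has to grow with $t$. In addition, our algorithm certifies a bound without deriving it by cutting planes. It is open whether a derivation with few rounds can itself be found in subexponential time whenever one exists.

\end{document}
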